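# On the Cost of Recovering a Well-Separated Nested Logit Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nested logit model uses a tree to record which items compete with one another. The model is *ε-well-separated* if a third item shifts each pairwise preference either not at all or by more than ε. For fixed ε, Benson, Kumar, and Tomkins recover such a tree on $n$ items from $O(n^2\log n)$ observed choices. They also prove a quadratic lower bound for algorithms that examine three items at a time.

We show that larger slates remove the quadratic cost, and we determine the trade-off up to a constant factor. Suppose that slates of at most $k\ge3$ items may be offered adaptively, that nodes have at most $\Delta$ children with $3\le\Delta\le n$, and that $\varepsilon,\delta\le1/10$. Then recovering an ε-well-separated tree with probability $1-\delta$ takes

$$\Theta\Big(\frac{n}{\varepsilon^2}\Big(1+\frac{\Delta}{k}\Big)\log\frac n\delta\Big)$$

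choices in expectation. The result allows any depth, any weights consistent with separation, and the dissimilarity parameters of the classical nested logit.

In particular, for fixed ε and δ and unrestricted degrees, the cost is $\Theta(n\log n)$ with arbitrary slates and $\Theta(n^2\log n)$ with triples.

**Keywords:** discrete choice; nested logit; sample complexity

## 1. INTRODUCTION

In this paper we ask how many users must be observed before we know which items are substitutes. Each user is shown a slate and picks one item from it. Under the multinomial logit, the odds between two items do not depend on the rest of the slate, a property known as the independence of irrelevant alternatives (IIA). The nested logit [13] relaxes IIA by arranging the items in a tree, so that an item takes extra share from its close relatives.

Benson, Kumar, and Tomkins [2] gave the first algorithm for learning this tree. It makes $O(n^2)$ calls to an oracle on triples, and they show that deterministic algorithms need that many. For well-separated models they simulate the oracle with $O(n^2\log n)$ choices in total. Better bounds are known for trees of small degree [5, 8]. For well-separated trees of arbitrary shape, we know of no subquadratic bound on the number of choices.

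To see why one might hope for such a bound, picture a shop with $n$ equally popular products, exactly two of which are substitutes. Slates of three reveal nothing until both substitutes appear together, so nearly every pair must be tried. If the whole catalog is displayed, however, each substitute loses a constant fraction of its share, and $O(n\log n)$ sales expose both.

This example hides three difficulties. In a deep tree, an item can have exponentially small probability in a large slate. When many items have substitutes, a loss of share does not say who caused it. Finally, the optimal bound leaves room for only a constant number of high-confidence tests per item, although placing an item may take logarithmically many decisions.

We resolve these difficulties and make the following contributions.

(i) We give an adaptive algorithm that recovers any ε-well-separated tree with probability $1-\delta$ from an expected $O(\varepsilon^{-2}(1+\Delta/k)\,n\log(n/\delta))$ choices on slates of at most $k\ge3$ items. It need not know the maximum degree $\Delta$. With unrestricted slates, this improves the bound of [2] by a factor of $n$.

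(ii) We prove a matching lower bound against randomized adaptive algorithms, for $3\le\Delta\le n$ and $\varepsilon,\delta\le1/10$. For triples it raises the quadratic bound to $\Omega(n^2\log n)$ choices, so the gain in (i) requires larger slates.

(iii) For well-separated trees in the model of [2] that contain at least one nest, we show that $O(n\log n)$ further choices determine the choice distribution of every slate, for fixed separation, accuracy, and confidence.

## 2. PRELIMINARIES

We first fix the model and derive the few properties of it that the algorithm uses.

### 2.1 Nested logit

The $n$ items are the leaves of a rooted tree $T$, in which every internal node has between 2 and $\Delta$ children. Each non-root node $c$ has a weight $w_c>0$. Each non-root internal node $v$, called a *nest*, also has an exponent $\lambda_v\in[0,1)$.

Given a slate $S$, a node is *active* if some item of $S$ lies under it. An active leaf has $W_x(S)=w_x$. For an active internal node, put

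$$Z_v(S)=\sum_{c\text{ an active child of }v}W_c(S),$$

and for an active nest put $W_v(S)=w_vZ_v(S)^{\lambda_v}$. The user starts at the root and moves from $v$ to an active child $c$ with probability $W_c(S)/Z_v(S)$. We write $P_S(x)$ for the probability of ending at $x$.

Setting all exponents to zero gives the model of [2]. Setting $w_v=1$ at every nest, with positive exponents, gives the classical nested logit. A nest with exponent 1 could be dissolved without changing any $P_S$, so we exclude that value.

The *branches* of $v$ are the sets of items under its children. We write $xy|a$ if $\mathrm{lca}(x,y)$ is strictly below $\mathrm{lca}(x,a)$. A triple with no such relation is a *fan*. A tree is determined by the shapes of its triples. The tree induced on a set $Y$ of items is $T|Y$, and we identify its nodes with nodes of $T$.

### 2.2 Separation

For distinct $x,a\in S$, define the odds and the preference

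$$o(x,a;S)=\frac{P_S(x)}{P_S(a)},\qquad p(x,a;S)=\frac{P_S(x)}{P_S(x)+P_S(a)}.$$

We omit $S$ when $S=\{x,a\}$. Following [2], the model is *ε-well-separated* if, for all distinct $x,y,a$,

$$|p(x,a;\{x,y,a\})-p(x,a)|\notin(0,\varepsilon].$$

For an item $x$ under $v$ and a slate $S\ni x$, let

$$U^v_x(S)=w_x\prod_{u\text{ strictly between }x\text{ and }v}w_uZ_u(S)^{\lambda_u-1}.$$

**OBSERVATION 2.1.** *In an ε-well-separated model the following hold.*

*(a) If $x,a\in S$ and $v=\mathrm{lca}(x,a)$, then $o(x,a;S)=U^v_x(S)/U^v_a(S)$. The value $U^v_x(S)$ depends only on the part of $S$ in the branch of $v$ containing $x$, and it is nonincreasing in $S$.*

*(b) If $xy|a$, then adding $y$ to $\{x,a\}$ lowers both the preference and the odds of $x$ over $a$ by more than ε. If $ay|x$, it raises them. Otherwise it leaves them unchanged.*

*(c) Fix $v$ and put $h(x)=U^v_x(\{x\})$. For distinct $x,y$ under $v$, there is $\Lambda\in[0,1]$ with $h(x)/h(y)=o(x,y)^\Lambda$. If they lie in different branches, we may take $\Lambda=1$.*

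PROOF. Multiplying the transition probabilities shows that, having reached $v$, the user ends at $x$ with probability $U^v_x(S)/Z_v(S)$. By induction, each $Z_u$ is nondecreasing in $S$. Since $\lambda_u<1$, part (a) follows.

If $xy|a$, adding $y$ strictly increases $Z_u$ at $u=\mathrm{lca}(x,y)$. The preference therefore falls, and by separation it falls by more than ε. The odds fall at least as much, because $o\mapsto o/(1+o)$ is 1-Lipschitz. The other cases of (b) follow from (a) and symmetry.

For (c), note that $h(x)=W_c(\{x\})$, where $c$ is the child of $v$ above $x$. At $u=\mathrm{lca}(x,y)$ we have $Z_u(\{x\})/Z_u(\{y\})=o(x,y)$. Each nest on the way from $u$ up to $v$, excluding $v$, raises this ratio to its exponent. □

### 2.3 The recovery problem

An algorithm adaptively offers slates of at most $k$ items and sees one independent choice each time. Its *cost* is the number of choices, and it must output $T$. Throughout, we write

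$$K=\varepsilon^{-2}(1+\Delta/k),$$

and all hidden constants are absolute.

**THEOREM 2.2.** *Let $k\ge3$.*

*(a) There is an algorithm that, given $k$ and $\varepsilon,\delta\in(0,1/2]$, recovers the tree of every ε-well-separated model with probability at least $1-\delta$. Its expected cost is $O(Kn\log(n/\delta))$, and its expected running time is polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$.*

*(b) Let $3\le\Delta\le n$ and $\varepsilon,\delta\in(0,1/10]$. Suppose an algorithm recovers, with probability at least $1-\delta$, the tree of every ε-well-separated model with $n$ items and at most $\Delta$ children per node. Then its expected cost is $\Omega(Kn\log(n/\delta))$ on some such model. For $\varepsilon=1/10$, this holds even if all exponents are known to be zero.*

## 3. HOW MANY IIA TESTS FIT IN ONE SLATE?

In this section we show how to split a set of items into its top-level branches. Every test uses fresh choices, and error parameters are at most $1/2$. If erroneous tests give inconsistent answers, a procedure resolves the conflict arbitrarily.

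### 3.1 Two statistical tests

**PROPOSITION 3.1 (Triple test).** *The shape of a triple can be found with error probability at most $\eta$ at cost $O(\varepsilon^{-2}\log(1/\eta))$.*

PROOF. For each ordering of $S=\{x,y,a\}$, consider

$$P_S(x)\,p(a,x)-P_S(a)\,p(x,a)=\big(P_S(x)+P_S(a)\big)\big(p(x,a;S)-p(x,a)\big).$$

This quantity is negative exactly when $xy|a$. If also $P_S(x)\ge P_S(y)$, the first factor on the right is at least $1/2$, so the quantity is below $-\varepsilon/2$.

Estimate all probabilities on $S$ and on its three pairs to within $\varepsilon/20$. This gives each of the six quantities to within $\varepsilon/5$. Report $xy|a$ if the corresponding estimate is below $-\varepsilon/4$, and report a fan if none is. □

We say that $a$ *anchors* a set $B$ at a node $v$ if $B\cup\{a\}$ lies under $v$, no item of $B$ is in the branch of $a$, and $o(x,a)\le3$ for all $x\in B$. Two items of $B$ are *mates* if they lie in the same branch of $v$, or equivalently if $xy|a$. An anchor of $B$ also anchors every subset of $B$.

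**PROPOSITION 3.2 (Mate test).** *Suppose $a$ anchors $B$. At cost $O(\varepsilon^{-2}|B|\log(1/\eta))$, using only subsets of $B\cup\{a\}$, we can report for every $x\in B$ whether it has a mate in $B$. Each answer is wrong with probability at most $\eta$.*

PROOF. Let $S=B\cup\{a\}$. By Observation 2.1, $o(x,a;S)=o(x,a)$ if $x$ has no mate, and $o(x,a;S)<o(x,a)-\varepsilon$ otherwise. In particular, $P_S(a)\ge1/(1+3|B|)$.

Offer $S$ a total of $C\varepsilon^{-2}|B|\log(1/\eta)$ times, for a large constant $C$. The count of $a$ has mean $\mu\ge(C/4)\varepsilon^{-2}\log(1/\eta)$, and the count of $x$ has mean at most $3\mu$. By Bernstein's inequality, both counts are within $\varepsilon\mu/40$ of their means except with probability $\eta/2$. Their ratio then estimates $o(x,a;S)$ to within $\varepsilon/8$.

Estimate each $o(x,a)$ in the same way, from $C\varepsilon^{-2}\log(1/\eta)$ choices on $\{x,a\}$. Report a mate if the estimated odds drop by more than $\varepsilon/2$. □

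### 3.2 Finding mates

The mate test detects competition without naming the competitor. We name it by thinning the slate until a single mate remains, and then reading off that mate's identity through an error-correcting code.

**PROPOSITION 3.3.** *Suppose $a$ anchors a set $B$ of $m\ge2$ items, each of which has a mate in $B$. At cost $O(\varepsilon^{-2}m\log m)$, we can propose at most one partner for each item, so that each item is proposed a true mate with probability at least $1/100$.*

PROOF. All mate tests here use $\eta=2^{-10}$. Give the items binary codewords of length $t=O(\log m)$ at pairwise distance more than $t/4$. Gilbert's greedy construction [11] produces these in polynomial time.

Also give each item a random string of $d_{\max}=\lceil\log_2m\rceil+1$ bits. A *cell of depth $d$* consists of the items with a given $d$-bit prefix. Run the mate test on every nonempty cell of every depth $0,\dots,d_{\max}$.

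Each item now selects the threshold $d<d_{\max}$ that disagrees least with its answers, where threshold $d$ predicts a mate exactly at depths at most $d$. Group together the items that select the same $d$ and lie in the same cell of depth $d$. Divide each group $F$ into $F^0$ and $F^1$ according to bit $d+1$. For each $\sigma\in\{0,1\}$ and each position $i\le t$, run the mate test on

$$F^\sigma\cup\{y\in F^{1-\sigma}:\text{bit }i\text{ of the codeword of }y\text{ is }1\}.$$

An item of $F^\sigma$ reads its $t$ answers as a binary word, and its proposed partner is the item with the nearest codeword. The cells at each depth partition $B$, and so do the groups, which gives the cost bound.

Fix an item $x$ whose branch contains $s\ge2$ items of $B$. Let $d=\lceil\log_2s\rceil$ and $q=2^{-d}\in(1/(2s),1/s]$. Consider the event that $x$ has exactly one mate $y$ in its cell of depth $d$, and that $x$ and $y$ differ in bit $d+1$. Its probability is

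$$\tfrac12(s-1)q(1-q)^{s-2}\ge\frac1{8e}.$$

On this event, the true threshold of both $x$ and $y$ is $d$. For either item to select a given threshold at distance $r$ from $d$, at least half of $r$ specified independent answers must be wrong. This has probability at most $2^r\eta^{r/2}=16^{-r}$. Hence both select $d$ with probability at least $1-4\sum_{r\ge1}16^{-r}>1/2$.

In that case $y$ is the only mate of $x$ in its group and lies on the other side. The correct answers for $x$ therefore spell the codeword of $y$. By Markov's inequality, at most $t/8$ of the answers are wrong with probability at least $1/2$. Altogether, $x$ is proposed $y$ with probability at least $1/(32e)>1/100$. □

### 3.3 Splitting a set into branches

**PROPOSITION 3.4.** *There is a procedure $\mathrm{Split}(Y,\delta)$ that, for any set $Y$ of $m\ge2$ items, partitions $Y$ according to the branches of $\mathrm{lca}(Y)$. It succeeds with probability at least $1-\delta$, uses slates of at most $k$ items, and has expected cost $O(Km\log(m/\delta))$.*

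PROOF. Let $v=\mathrm{lca}(Y)$. Put $\xi=(\delta/m)^C$ for a large constant $C$, and put $L=\ln(1/\xi)$. Every answer or estimate below, other than those inside Proposition 3.3, is requested at error $\xi$. We call these answers *critical*. We first analyze an ideal run in which wrong critical answers are replaced by correct ones.

*Finding an anchor.* Scan $Y$ while holding a candidate $a$. For each new item $y$, estimate $p(y,a)$ to within $0.1$, and replace $a$ by $y$ if the estimate is at least $0.6$. A replacement implies $o(y,a)\ge1$, and a non-replacement implies $o(y,a)\le3$. By Observation 2.1(c), $h(a)$ never decreases, and at the end $h(y)\le3h(a)$ for all $y\in Y$.

Scan again while holding a second item $a'$, and replace $a'$ by $y$ whenever $aa'|y$. At the end, $\mathrm{lca}(a,a')=v$. The branch of $a$ consists of $a$ and the items $y$ with $ay|a'$. Remove this branch. Then $a$ anchors the remaining set $Y'$. All of this costs $O(\varepsilon^{-2}mL)$.

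*Classifying a subset.* To divide a set $B\subseteq Y'$ into classes of mates, repeat the following round until no item remains.

1. Run the mate test and retire the items with no mate. Each retired item represents a finished class.
2. Apply Proposition 3.3 to the other items.
3. Check every proposal by a triple test with $a$. Contract each connected component of confirmed proposals to one of its items.

If $s$ items have confirmed proposals, contraction removes at least $s/2$ items. Each round thus multiplies the expected number of remaining items by at most $199/200$. A round costs $O(\varepsilon^{-2}L)$ per remaining item, so the expected total is $O(\varepsilon^{-2}|B|L)$. We allow $\lceil200L\rceil$ rounds, which suffice except with probability $m\xi$.

*Respecting the slate size.* Let $q=\lfloor(k-1)/2\rfloor\ge k/4$. Process $Y'$ in chunks of $q$ items, the last possibly smaller. Maintain a set $R$ with one representative of each class seen so far, so that $|R|\le\Delta$.

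For a chunk $Q$, cut $R$ into $\max(1,\lceil|R|/q\rceil)$ parts of size at most $q$, and classify the union of $Q$ with each part. This assigns every item of $Q$ to an old or a new class. No slate has more than $2q+1\le k$ items.

The sets classified for $Q$ have total size at most $|Q|(1+\Delta/q)+|R|$. The set $R$ is empty for the first chunk, and there are at most $m/q$ other chunks. The total over all chunks is therefore at most $m(1+2\Delta/q)$. So the ideal run, stopped if a classification runs out of rounds, has expected cost $O(KmL)$.

*Errors.* Any run makes at most $m^2$ classifications, requests $O(m^3L)$ critical answers, and costs $O(\varepsilon^{-2}m^3L^2)$. With probability $1-O(m^3L\xi)$, the real run agrees with the ideal one and no classification runs out of rounds. For large $C$, the exceptional probability is at most $\delta$, and the exceptional runs add only $O(\varepsilon^{-2})$ to the expected cost. □

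The cost bound holds for every input set $Y$. This lets us apply Split safely after other steps have erred.

## 4. RECOVERING THE NESTED LOGIT TREE

We now turn to the whole tree. We first show how to check a candidate (Section 4.1) and how to place many items in the tree of a small sample (Section 4.2). Combining the two gives the algorithm (Section 4.3). We then prove the lower bound (Section 4.4) and estimate the edge probabilities (Section 4.5).

### 4.1 Checking a tree

**PROPOSITION 4.1.** *Let $\hat T$ be a tree on a set $Y$ of $m\ge2$ items, in which each internal node has at least two children. We can decide whether $\hat T=T|Y$, with error at most $\delta$, at expected cost $O(Km\log(m/\delta))$.*

PROOF. Define sets $R(c)$ from the bottom of $\hat T$ upward. For a leaf, $R(c)=\{c\}$. For an internal node, $R(c)$ contains one item from each of $R(c_1)$ and $R(c_2)$, where $c_1$ and $c_2$ are two of its children.

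At every internal node $v$, run Split with error $\delta/m$ on the union of the sets $R(c)$ over the children $c$ of $v$. Accept if every call returns exactly those sets. The inputs have total size at most $4m$, which gives the cost bound.

Suppose all calls are correct. The true tree is then accepted. Conversely, suppose $\hat T$ is accepted, and put $\phi(c)=\mathrm{lca}_T(R(c))$. Since $R(v)$ meets two blocks of the partition found at $v$, the node $\phi(v)$ is the least common ancestor of that whole input. Hence the nodes $\phi(c)$, for the children $c$ of $v$, lie at or below distinct children of $\phi(v)$.

By induction, $\phi$ preserves strict ancestry, and $\mathrm{lca}_T(x,y)=\phi(\mathrm{lca}_{\hat T}(x,y))$ for all $x,y\in Y$. Every triple thus has the same shape in both trees. □

### 4.2 Locating items in a sample tree

Let $A\subset Y$ have $N\ge2$ items, and let $x\in Y\setminus A$. The tree $T|(A\cup\{x\})$ arises from $T|A$ in one of two ways. Either $x$ becomes a new child of an internal node $v$, or it is attached to a new node on the edge above some node $c$. (We give the root a virtual edge above it.) We call these *locations* $[v]$ and $e_c$.

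There are $M\le3N$ locations. They form a rooted tree in which $[v]$ is the child of $e_v$, and $e_c$ is a child of $[v]$ whenever $c$ is a child of $v$.

A single triple decides whether the location of $x$ is at or below a given location:

* For $[v]$, take $r,r'\in A$ in different branches of $v$. The answer is yes unless $rr'|x$.
* For $e_c$, where $c$ has parent $v$, take $r\in A$ under $c$ and $r'\in A$ in another branch of $v$. The answer is yes exactly when $xr|r'$.

Thus $O(N)$ triple tests locate one item by brute force. The next proposition does much better on average.

**PROPOSITION 4.2.** *Let $|Y|=m$ be sufficiently large and let $N=\lceil m^{1/15}\rceil$. Given $T|A$, we can locate all items of $Y\setminus A$ with probability $1-O(m^{-2})$, at expected cost $O(Km\log m)$. If the supplied tree on $A$ is wrong, the expected cost is still $O(Km\log^3m)$.*

PROOF. We describe a batched probe, then a search for one item, and finally a schedule that fills the batches.

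*Probes.* The *directions* at a location $\ell$ are the components of the location tree after $\ell$ is deleted. A *probe* lists $g$ directions at $\ell$ and asks which of them, if any, contains the location of $x$.

We can answer the same probe for $g$ items together, with error at most $\eta$, at expected cost $O(Kg\log(2g/\eta))$. At $e_c$ there are at most two directions, and triple tests suffice. At $[v]$, first use triple tests to find which of the $g$ items lie under $v$. Then run Split on those items, the two items $r,r'$, and one item of $A$ for each listed downward direction. This set has at most $2g+2$ items, and its least common ancestor is $v$.

*Searching for one item.* Put $b_j=2^{2^j}$ and $\eta_j=1/(100b_j)$, and let $J$ be least with $b_J\ge m^4$. A *trial* starts with weight 1 on every location and proceeds in *steps*.

In each step, choose a location $\ell$ at which every direction carries at most half of the total weight. Sort its directions as $D_1,D_2,\dots$ by decreasing weight, breaking all ties by a fixed rule. For stages $j=0,\dots,J$, probe the first $b_j$ directions (or all of them, if there are fewer) at error $\eta_j$.

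* As soon as a probe returns some $D_i$, multiply the weight of every location outside $D_i$ by $(i+1)^{-2}$ and end the step.
* If no probe returns a direction, output $\ell$ and end the search.

Let $Q$ be the product of the numbers $i+1$ over the directions returned in the current trial. If $Q$ exceeds $M^6$, start a new trial. Give up after $\lceil4\log_2m\rceil$ trials.

For now, assume that each stage-$j$ probe errs with probability at most $\eta_j$, conditionally on the past. Charge the item $O(K2^j)$ for such a probe, which is its share of the cost of a full batch.

The direction $D_i$ carries a fraction $f\le\min(1/2,1/i)$ of the weight. An update therefore multiplies the total weight by

$$f+(1-f)(i+1)^{-2}\le(i+1)^{-1/2}.$$

Indeed, the left side is at most $5/8$ for $i=1$, at most $5/9$ for $i=2$, and at most $2/(i+1)$ for $i\ge3$.

Let $Q_{\rm bad}$ be the part of the product $Q$ coming from returned directions that miss the true location. The true location has weight $Q_{\rm bad}^{-2}$, and the total weight is at most $MQ^{-1/2}$. Hence

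$$\ln Q\le2\ln M+4\ln Q_{\rm bad}.\tag{1}$$

In conditional expectation, a step adds at most $\sum_j\eta_j\ln(b_j+1)\le1/50$ to $\ln Q_{\rm bad}$. Each update at least doubles $Q$, so the number of steps in a trial is bounded and is at most $1+1.5\ln Q$. Taking expectations in (1) at the end of the trial gives

$$\mathbb E\ln Q\le2\ln M+0.08+0.12\,\mathbb E\ln Q.$$

Thus $\mathbb E\ln Q\le3\ln M$, and by Markov's inequality the trial is abandoned with probability at most $1/2$. Over the whole search, both the number of steps and the sum of the values $\ln(i+1)$ have expectation $O(\log M)$.

A step that ends at stage $j$ is charged $O(K2^j)$ in all. Suppose it returns $D_i$ at a stage $j\ge1$. If the probes at stages $j-1$ and $j$ were both correct, then $i>b_{j-1}$, so $2^j<2\log_2i$. The alternative, that one of them erred, contributes $O(K\sum_{j\ge1}2^j(\eta_{j-1}+\eta_j))=O(K)$ per step in expectation. The one step that outputs a location is charged $O(K2^J)=O(K\log m)$. So the expected total charge is $O(K\log m)$.

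Stage $J$ lists every direction, so a wrong output requires an error at that stage. The search therefore errs or gives up with probability $O(m^{-4}\log m)$.

*Filling the batches.* The *state* of an item is the sequence of indices $i$ returned in its current trial. The state and the stage determine the next probe. Every state has $Q\le M^6$, so the number of states is at most

$$\sum_{\text{sequences}}\frac{M^{12}}{Q^2}=M^{12}\sum_{s\ge0}\Big(\sum_{i\ge1}(i+1)^{-2}\Big)^s\le3M^{12}.$$

Keep one queue for each state and stage. Whenever the queue of a probe with $g$ directions holds at least $g$ items, answer the probe for $g$ of them and advance their searches. Each batch uses fresh choices, so the assumed conditional error bounds hold, and the charges cover the expected cost.

When no batch can be run, at most $3M^{13}(J+1)$ items are still waiting. Locate each by brute force with error $m^{-4}$. This costs $O(\varepsilon^{-2}N^{14}\log^2m)=O(\varepsilon^{-2}m)$. For the analysis, imagine completing their unfinished searches with correct answers, which can only increase their charges. A union bound over the items proves the first claim.

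If the supplied tree is wrong, each item still makes only $O(\log^2m)$ steps, each charged $O(K\log m)$. The bound on waiting items also remains valid. This proves the second claim. □

### 4.3 The algorithm

Algorithm 1 samples a few items, locates all the others, and recurses on what remains unresolved. Here $m=|Y|$, and $m_0$ is a large absolute constant. To *abort* means to return the star on $Y$.

**Algorithm 1.** Recovering the tree.

```
function Recover(Y, δ)
    if m ≤ m₀ then
        test all triples at error δ/m³ and return the resulting tree
    repeat
        T̂ = Build(Y)
    until Proposition 4.1, at error δ/m, accepts T̂
    return T̂

function Build(Y)
    1. Draw a uniform subset A of size N = ⌈m^(1/15)⌉. Find T|A by
       testing all its triples at error m⁻⁴; abort if inconsistent.
    2. Locate the items of Y \ A by Proposition 4.2.
       Let X(ℓ) be the set of items placed at location ℓ.
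    3. For each nonempty X([v]), take r, r' in A from different
       branches of v and run Split(X([v]) ∪ {r, r'}, m⁻⁴).
       The blocks, with r and r' removed, are pieces.
       For each nonempty X(e_c), take r_c in A under c.
       The set X(e_c) ∪ {r_c} is a piece.
    4. Abort if a piece has more than m^(29/30) items.
       Otherwise run Recover(piece, m⁻³) on every nonempty piece.
    5. Attach the tree of each piece from X([v]) as a new child of v.
       Insert the tree of X(e_c) ∪ {r_c} on the edge above c,
       identifying its leaf r_c with c. Return the result.
```

PROOF OF THEOREM 2.2(a). We use induction on $m$.

**Correctness.** Suppose the tests and recursive calls in Build are correct, and work inside $T|Y$. The pieces from $X([v])$ are exactly the branches of $v$ that miss $A$.

For a node $c$ of $T|A$, let $c^+$ be its highest ancestor, possibly $c$ itself, with the same items of $A$ under it. Then $X(e_c)$ consists of the items under $c^+$ but not under $c$. The tree on $X(e_c)\cup\{r_c\}$ is the subtree at $c^+$ with the subtree at $c$ contracted to $r_c$. So Step 5 reconstructs $T|Y$.

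Apart from the added item $r_c$, every piece misses $A$ and is either the item set of a subtree or the difference of two such sets. There are at most $4m^2$ sets of this form. One with more than $4m^{14/15}\ln m$ items misses $A$ with probability at most $m^{-4}$. For large $m_0$, the abort in Step 4 therefore adds at most $4m^{-2}$ to the failure probability.

All other failures have total probability $O(m^{-2})$. Hence Build succeeds with probability at least $1-1/m$. The expected number of repetitions in Recover is then at most $(1-1/m)^{-2}\le1+3/m_0$. The probability of accepting a wrong tree is at most $(1+3/m_0)\delta/m\le\delta$.

**Complexity analysis.** Let $\beta(m)$ be the worst-case expected cost of Build on $m$ items, with $\beta(m)=0$ for $m\le m_0$. The expected cost of Recover is at most

$$(1+3/m_0)\,\beta(m)+C_1Km\ln(m/\delta),\tag{2}$$

where $C_1$ depends only on $m_0$.

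Steps 1–3 have expected cost at most $C_2Km\ln m$. This includes the runs in which the sample tree is wrong, since they have probability at most $m^{-3}$. In every run that reaches the recursive calls, the piece sizes satisfy $m_i\le m^{29/30}$ and $\sum_im_i\le m+N\le2m$.

Assume that $\beta(m')\le C_3Km'\ln m'$ for all $m'<m$. Applying (2) to each piece gives

$$\beta(m)\le\Big(C_2+8C_1+\frac{29}{30}\Big(1+\frac3{m_0}\Big)\Big(1+\frac Nm\Big)C_3\Big)Km\ln m.$$

Choose $m_0$ so that the coefficient of $C_3$ is at most $59/60$ for all $m>m_0$. Then $C_3=60(C_2+8C_1)$ closes the induction, and (2) gives the stated cost.

Every slate has at most $k$ items, and no step uses the value of $\Delta$. The computation between consecutive choices is polynomial, which gives the running time. □

### 4.4 A matching lower bound

The lower bound of [2] hides one nest of two items in a star. We hide many such nests, so that an algorithm must be very unlikely to miss any particular one.

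PROOF OF THEOREM 2.2(b).

*The instances.* Form $g=\lfloor n/\Delta\rfloor$ *gadgets*, each a node with $\Delta$ leaf children. Then $g\Delta\ge n/2$. Join the gadgets and the leftover items by a fixed binary tree. A *matching* $H$ is a set of disjoint pairs of items, each pair lying within one gadget. The tree $T_H$ places every pair of $H$ in a nest of its own under its gadget. Since $\Delta\ge3$, these trees are valid and distinct.

All weights are 1. The new nests have the exponent $\lambda$ given by

$$2^{\lambda-1}=\theta:=1-5\varepsilon\in[1/2,1),$$

and all other exponents are 0. For $\varepsilon=1/10$ we get $\lambda=0$.

All pairwise odds are 1. If $xy|a$, adding $y$ lowers the odds of $x$ over $a$ to $\theta$ or to $1/2$. The preference drops by at least $(1-\theta)/(2+2\theta)>\varepsilon$, so every instance is ε-well-separated.

*Information required.* Let $t=\lceil g\Delta/8\rceil$. Draw a uniform matching $H$ of size $t$ and a uniform pair $f\in H$, and put $H'=H\setminus\{f\}$. Let $\mathsf P$ and $\mathsf Q$ be the joint laws of $H'$, $f$, and the algorithm's transcript, when it runs on $T_{H'}$ and on $T_H$ respectively.

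Consider the event that the output is $T_{H'}$. Its $\mathsf P$-probability is at least $1-\delta$. Under $\mathsf Q$, given $H$, the transcript is independent of $f$. The output equals $T_{H\setminus\{f\}}$ for at most one $f$, and only if it is wrong. So the event has $\mathsf Q$-probability at most $\delta/t$. By data processing,

$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\ge(1-\delta)\ln\frac t\delta-\ln2\ge\frac12\ln\frac t\delta\ge\frac16\ln\frac n\delta,\tag{3}$$

where we used $t/\delta\ge10$ and $n\le16t$.

*Information per choice.* Given $H'$, the pair $f$ is uniform among the *free* pairs, those that can be added to $H'$. More than $3g\Delta/4$ gadget items are unmatched. By convexity, the number of free pairs is at least

$$g\cdot\frac12\cdot\frac{3\Delta}4\Big(\frac{3\Delta}4-1\Big)\ge\frac{5g\Delta^2}{32}\ge\frac{n\Delta}{13}.$$

Fix a slate $S$. The probability of entering a given gadget does not depend on the matching. Adding $f$ changes the choice distribution only inside its gadget, and only if $f\subseteq S$.

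Suppose this gadget contains $s$ items of $S$. Its active children have total weight $Z\ge s/2$ under $H'$. Adding $f$ lowers the unnormalized weights of its two items from 1 to $\theta$ and changes no others. Conditionally on entering the gadget, the divergence is

$$\frac2Z\ln\frac1\theta+\ln\Big(1-\frac{2(1-\theta)}Z\Big)\le\frac2Z\Big(\ln\frac1\theta-(1-\theta)\Big)\le\frac{2(1-\theta)^2}{Z}\le\frac{100\varepsilon^2}s.$$

There are at most $s^2/2$ relevant pairs in the gadget, and $s\le\min(k,\Delta)$. The entry probabilities of the gadgets sum to at most 1. So the divergences of one choice, summed over all free pairs, total at most $50\varepsilon^2\min(k,\Delta)$.

Under $\mathsf P$, given $H'$, the transcript is independent of $f$. We may assume that the expected cost is finite, and the chain rule then gives

$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\frac{650\,\varepsilon^2\min(k,\Delta)}{n\Delta}\;\mathbb E_{\mathsf P}[\text{cost}].$$

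Combining this with (3) and $\Delta/\min(k,\Delta)\ge(1+\Delta/k)/2$ completes the proof. □

### 4.5 Learning edge probabilities

In the model of [2], it remains to estimate the weights. If $T$ is a star, the model is a multinomial logit, which Chierichetti et al. [7] learn on all slates from $O(n\log n)$ choices at fixed accuracy. The next proposition covers all other trees.

**PROPOSITION 4.3.** *Suppose the model is ε-well-separated, all exponents are zero, and $T$ is known and is not a star. Let $\alpha\in(0,1]$. From $O(\varepsilon^{-8}\alpha^{-2}n\log(n/\delta))$ choices on pairs, we can find weights that, with probability at least $1-\delta$, give every $P_S$ to within total variation distance $\alpha$.*

PROOF. We first bound the weight ratios. Let $xy|a$, and put $o=o(x,a)$ and $q=p(x,y)$. Adding $y$ changes the odds from $o$ to $oq$, so separation gives

$$\frac{o(1-q)}{(1+o)(1+oq)}>\varepsilon.$$

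Hence $o>\varepsilon$, $oq<1/\varepsilon$, and $1-q>\varepsilon$. By symmetry $q>\varepsilon$. All pairwise odds in a triple that is not a fan thus lie in $[\varepsilon^2,\varepsilon^{-2}]$.

Every pair of items lies in such a triple unless both are children of the root. In that case, compare both with an item in a nest. It follows that sibling weights differ by a factor of at most $\rho=\varepsilon^{-4}$.

At each internal node, call one child with the most leaves *heavy*, and rescale the sibling weights so that it has weight 1. There are $n-1$ other, *light*, children, and every root-to-leaf path contains at most $\log_2n$ of them.

For each light child $c$, offer an item under $c$ against an item under its heavy sibling $s=\lceil16\rho^2\alpha^{-2}\ln(n^3/\delta)\rceil$ times. This estimates $p_c=w_c/(1+w_c)$. Clip the estimate $\hat p_c$ to $[1/(1+\rho),\rho/(1+\rho)]$, and set $\hat w_c=\hat p_c/(1-\hat p_c)$. The error $\zeta_c=\ln(\hat w_c/w_c)$ satisfies $|\zeta_c|\le4\rho|\hat p_c-p_c|$. For heavy children, $\zeta_c=0$.

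Integrating Hoeffding's tail bound gives $\mathbb E\exp(s(\hat p_c-p_c)^2)\le3$. The estimates are independent, and $3^{\log_2n}\le n^2$. By Markov's inequality and a union bound over the $n$ paths, with probability at least $1-\delta$ every path satisfies $\sum_c\zeta_c^2\le\alpha^2$.

Now fix any slate, and let $\pi$ be the true transition law at an active node. Since $|\zeta_c|\le1$, the divergence from $\pi$ to the estimated law is

$$\ln\mathbb E_\pi e^{\zeta_c}-\mathbb E_\pi\zeta_c\le\mathbb E_\pi\zeta_c^2.$$

By the chain rule, the divergence from $P_S$ to its estimate is at most the expected sum of $\zeta_c^2$ along the user's path, which is at most $\alpha^2$. Pinsker's inequality finishes the proof. □

## 5. OTHER RELATED WORK

The closest work on choice models after [2] is by Yu, Ma, and Zhao [16]. They identify a partition into nests from the market shares of $O(\log n)$ non-adaptive slates, under a general-position assumption. They also give finite-sample guarantees and discuss deeper trees. The resource they optimize is the number of distinct slates, whereas we use many slates and optimize the number of choices. They too detect substitutes by comparing shares with a reference option and by encoding items in binary, and Sections 3.1 and 3.2 share these ideas. Aboutaleb, Ben-Akiva, and Jaillet [1] search for the tree by mixed-integer programming.

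Reconstruction from triples goes back to Pearl and Tarsi [14] and was developed for evolutionary trees by Kannan, Lawler, and Warnow [12a]. Brodal et al. [5] determine the noiseless complexity as $\Theta(n\Delta\log_\Delta n)$ triples. Emamjomeh-Zadeh and Kempe [8] recover binary trees from $O(n\log(n/\delta))$ noisy triples. When implemented with slates of three items, all these methods are subject to Theorem 2.2(b) with $k=3$. Learning a flat partition from exact queries on larger subsets is studied in [4, 6].

Several of our tools are adapted from earlier work. The search in Section 4.2 builds on the weighted-median method of Emamjomeh-Zadeh, Kempe, and Singhal [9]. We add doubly exponential stages in the manner of unbounded search [3], with updates that depend on the rank of the returned direction. Dividing the input by a random sample follows samplesort [10a], and the heavy children of Section 4.5 come from Sleator and Tarjan [15]. The logarithmic factor in our lower bound has analogues in noisy computation, for threshold functions [10] and for graph connectivity [12].

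## 6. DISCUSSION AND CONCLUSIONS

We have determined, up to a constant factor, the number of choices needed to recover a well-separated nested logit tree. The quadratic cost found in [2] comes from the size of the slates. It falls in proportion to $k$ until $k$ reaches the maximum degree, and larger slates then gain at most a constant factor.

The result has limits. The algorithm is adaptive, its constants are large, and we have not tested it on data. The matching dependence on ε uses nests with positive exponents. When all exponents are zero, we prove tightness in $n$, $\Delta$, $k$, and $\delta$ for each fixed $\varepsilon\le1/10$, but not in ε itself. Finally, without separation no bound of this form can hold for exact recovery. It would be interesting to know whether a near-linear number of choices then suffices to approximate the distribution on every slate.
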